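\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\PG}{\hat{\mathcal{P}}_{G}}
\newcommand{\PI}{\mathcal{P}_{i}}

\begin{document}

\title{A Short Proof of the Client Generalization Bound in Cross-Silo Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In cross-silo federated learning (FL), each client must judge whether a model trained by a group will serve its own data. Sun, Kountouris, and Zhang bound the test error of such a client by a sample-size term, a distribution divergence, and a labeling discrepancy. Their proof combines a domain adaptation inequality with a stability theorem for strongly convex learning. In this work, we give a proof of a few lines that needs neither result. Under the same hypotheses, the group's labeling function is the only minimizer of the training loss, so training recovers it exactly. The bound then holds with probability one and without the sample-size term. We also show how that term returns when the labels cannot be fitted. Finally, we give a counterexample to the accompanying convergence bound and prove a corrected version by a single descent step.
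\end{abstract}}

\maketitle

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{F}{ederated} learning (FL) lets several data holders train a model without pooling their raw data \cite{fedavg}. In the cross-silo setting \cite{kairouz}, these clients are organizations, and each one evaluates the result on its own distribution. Partners bring additional samples, but those samples may come from a different distribution. A client therefore needs a bound on its test error in terms of the group it joins.

Sun \textit{et al.} \cite[Theorem~1]{sun} provide such a bound. For a $\mu$-strongly convex and $L$-Lipschitz loss and any $0<\delta<1$, it states that client $i$ in group $G$ has test error
\begin{equation}
\epsilon_i(h)\le \frac{4L^2}{\delta\mu\hat D_G}+d_1(\PG,\PI)+\lambda
\label{eq:source}
\end{equation}
with probability at least $1-\delta$. Here $\hat D_G$ counts the group's samples, $d_1$ compares the distributions of the group and the client, and $\lambda$ compares their labeling functions. We regard \eqref{eq:source} as the main theorem of \cite{sun}, since the client utility and the hierarchical clustering-based collaborative training (HCCT) scheme of that paper are built on it.

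The existing proof has two stages. It first transfers the error from the client to the group through the triangle inequalities of \cite{bendavid}. It then bounds the group's error by citing \cite[Theorem~2]{ssss}, which rests on a stability estimate, an exchange of samples, and Markov's inequality. However, that theorem controls only the \emph{excess} error. To obtain \eqref{eq:source}, the proof also needs the premise, stated in \cite[Appendix~A]{sun}, that an optimal model reproduces the group's labels.

In this work, we use that premise first, after which both stages can be skipped. We make the following contributions:
\begin{itemize}
\item We prove \eqref{eq:source} from the uniqueness of a strongly convex minimizer and the definition of $d_1$ (Theorem~\ref{thm:main}). The proof removes the first term and the failure probability. It needs neither Lipschitz continuity nor independent samples.
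\item We show that \eqref{eq:source} is false without the premise, so using it loses no strength. For completeness, we also prove the bound that holds in its absence (Theorem~\ref{thm:agnostic}).
\item We examine the other theorem of \cite{sun}, a convergence bound for HCCT. It is false as stated (Proposition~\ref{prop:counter}). We prove a version that accounts for regrouping (Theorem~\ref{thm:conv}) and implies the stated bound whenever regrouping leaves the models unchanged.
\end{itemize}

\textbf{Organization.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:system} fixes the setting. Section~\ref{sec:generalization} contains the main theorem and its entire proof. Section~\ref{sec:convergence} treats convergence, and Section~\ref{sec:conclusion} concludes. The appendices prove the supplementary results, none of which is needed for Theorem~\ref{thm:main}.

\section{Related Works}\label{sec:related}

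\textbf{Error bounds under distribution shift.}
The terms $d_1$ and $\lambda$, and the idea of paying $d_1$ to change the distribution in an expectation, come from Ben-David \textit{et al.} \cite[Theorem~1]{bendavid}. Bao \textit{et al.} \cite{bao} bound the error of a client in a coalition through uniform convergence. Their bound covers other model classes, but it involves the capacity of the class and does not give \eqref{eq:source}. The only earlier proof of \eqref{eq:source} that we know is the one in \cite{sun}.

\textbf{Stability and interpolation.}
The excess risk rate $L^2/(\mu n)$ for $n$ samples is obtained through algorithmic stability \cite{bousquet,ssss}. A compact account is \cite[Chapter~13]{book}, and high-probability refinements are studied in \cite{klochkov,nguyen}. These arguments compare the minimizers of neighboring datasets. Separately, it is a standard fact in optimization that a model minimizing every sample loss also minimizes their average; see \cite[Lemma~4.10]{garrigos} and \cite[Lemma~2.9]{cortild}. We claim no novelty for this fact. Our observation is that it replaces the stability argument in the proof of \eqref{eq:source}.

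\textbf{Convergence of clustered FL.}
Our convergence proof is the descent argument for biased gradients of Ajalloeian and Stich \cite[Lemma~2]{biased}, applied to each client. Pramanik \textit{et al.} \cite{feddag} analyze another clustered method with a fixed partition and remark that reclustering invalidates their descent argument. Proposition~\ref{prop:counter} shows that, for HCCT, reclustering invalidates the bound itself.

\section{Preliminaries}\label{sec:system}
We first state the hypotheses behind \eqref{eq:source} and then explain their role with an example.

\subsection{Cross-Silo FL}
Client $j$ holds $D_j\ge1$ samples $z=(\bx,y)$ from a distribution $\mathcal P_j$. Fix a client $i$, and let $G$ be its group, with member set $\mathcal C_G$. The group has $n=\hat D_G=\sum_{j\in\mathcal C_G}D_j$ samples $z_1,\dots,z_n$, and its data distribution is
\begin{equation}
\PG=\sum_{j\in\mathcal C_G}\frac{D_j}{n}\,\mathcal P_j .
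\label{eq:mixture}
\end{equation}
We use only that the laws of the samples average to $\PG$, so drawing every sample from $\PG$ is covered as well.

A model $\bw$ in a convex set $\mathcal W\subseteq\mathbb R^M$ defines a predictor $h(\cdot;\bw)$. Labels and predictions lie in $[0,1]$, the normalization required by the inequality that \cite{sun} takes from \cite{bendavid}. The loss satisfies $l\ge0$ and $l(y,y)=0$. Write $\ell(\bw;z)=l(h(\bx;\bw),y)$. The group trains $h=h(\cdot;\hat\bw)$, where $\hat\bw$ minimizes
\begin{equation}
S(\bw)=\sum_{m=1}^{n}\ell(\bw;z_m)
\end{equation}
over $\mathcal W$. This is the predictor to which \cite[Theorem~2]{ssss} applies.

\begin{assumption}\label{as:convex}
(Strong convexity) For every $z$, the function $\ell(\cdot;z)$ is $\mu$-strongly convex on $\mathcal W$, with $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:label}
(True labeling functions) Almost surely, $y=f_i(\bx)$ under $\PI$ and $y=f_G(\bx)$ under $\PG$. The function $f_G$ is given by a model: $f_G=h(\cdot;\bw^*)$ for some $\bw^*\in\mathcal W$.
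\end{assumption}

Assumption~\ref{as:convex} is in the statement of \cite[Theorem~1]{sun}. Assumption~\ref{as:label} spells out the true labeling functions of that statement, which are defined through optimal models at the start of \cite[Appendix~A]{sun}.

As in that appendix, the test error is $\epsilon_i(h)=\E_{\PI}|h-f_i|$, and $d_1$ is the $L^1$ distance between the feature distributions:
\begin{equation}
d_1=d_1(\PG,\PI)=\sup_{|\phi|\le1}\big|\E_{\PI}\phi(\bx)-\E_{\PG}\phi(\bx)\big|.
\label{eq:d1}
\end{equation}
Other choices are covered in Section~\ref{sec:discussion}. With $g=f_G-f_i$, set
\begin{align}
\lambda&=\min\{\E_{\PI}\,g,\ \E_{\PG}\,g\},\\
\bar\lambda&=\min\{\E_{\PI}|g|,\ \E_{\PG}|g|\}.
\end{align}
The signed quantity $\lambda$ is the one printed in \cite{sun}, while \cite{bendavid} uses $\bar\lambda$. We prove the bound for both.

\subsection{Motivating Example}\label{sec:example}
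Let one client train alone, with every label equal to $0$, so that $d_1=\lambda=0$. Take the absolute loss, $\mathcal W=[-1,1]$, and
\begin{equation}
h(\bx;w)=(c+w^2)/2,\qquad c\in\{0,1\}.
\end{equation}
Then $\mu=L=1$, and the right-hand side (RHS) of \eqref{eq:source} is below $1/2$ once $n>8/\delta$.

If $c=1$, every model has error at least $1/2$. Thus \eqref{eq:source} fails if $f_G$ is not required to be given by a model. If $c=0$, both assumptions hold, but $w=1$ still has error $1/2$. Thus \eqref{eq:source} must refer to the trained predictor and cannot hold for an arbitrary one. In this second case, training returns the exact model $w=0$ from a single sample. The next section shows that this exact recovery is general.

\section{Analysis of Generalization Performance}\label{sec:generalization}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:label}, with probability one,
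\begin{equation}
\epsilon_i(h)\le d_1(\PG,\PI)+\lambda .
\label{eq:main}
\end{equation}
In particular, \eqref{eq:source} holds for every $0<\delta<1$. With $\bar\lambda$ in place of $\lambda$, \eqref{eq:main} holds even for a client outside the group, with arbitrary $\PI$ and $f_i$.
\end{theorem}

\begin{proof}
Almost surely $f_G$ labels all $n$ samples correctly, so $S(\bw^*)=0$ and $\bw^*$ minimizes $S\ge0$. A strongly convex function has at most one minimizer. Hence $h=f_G$, and since $|g|\le1$, definition \eqref{eq:d1} gives
\begin{equation}
\epsilon_i(h)=\E_{\PI}|g|\le \E_{\PG}|g|+d_1 .
\label{eq:line}
\end{equation}
The equality and the inequality cover the two entries of the minimum, so $\epsilon_i(h)\le d_1+\bar\lambda$.

If $i$ is in the group, then \eqref{eq:mixture} shows that $f_G(\bx)=y=f_i(\bx)$ almost surely under $\PI$. Hence $\E_{\PI}|g|=0=\E_{\PI}\,g$, and \eqref{eq:line} also holds with $g$ in place of $|g|$. This is \eqref{eq:main}.
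\end{proof}

\begin{remark}
The proof is short because the hypotheses of \eqref{eq:source} are strong: one sample already determines the trained model, and a member of the group has zero test error. Consequently, \eqref{eq:source} does not by itself show that additional data help a client.
\end{remark}

\subsection{Discussions}\label{sec:discussion}

\textbf{Other losses and divergences.}
The main text of \cite{sun} measures the test error by $\E_{\PI}\,l(h(\bx),y)$. For a member of the group this also vanishes, so \eqref{eq:main} holds for it too. The statement in \cite{sun} further allows an $\mathcal H$-divergence in place of $d_1$. Let $\mathcal H$ contain $f_G$ and $f_i$, and put $d_{\mathcal H}=2\sup_{f\in\mathcal H}|\E_{\PI}f-\E_{\PG}f|$. The proof of \eqref{eq:main} uses the divergence only to bound $\E_{\PI}g-\E_{\PG}g$, which is at most $d_{\mathcal H}$. That version therefore follows as well.

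\textbf{Labels that cannot be fitted.}
The sample size does matter when no model equals $f_G$. By Section~\ref{sec:example}, the bound then needs an additional term. Let $F(\bw)=\E_{\PG}\ell(\bw;z)$ and $F^*=\inf_{\mathcal W}F$.

\begin{theorem}\label{thm:agnostic}
Keep Assumptions~\ref{as:convex} and~\ref{as:label}, except that $f_G$ need not be given by a model. Let $\mathcal W$ be closed and the samples independent. Suppose that $\ell(\cdot;z)$ is $L$-Lipschitz and $\ell(\bw;z)\ge|h(\bx;\bw)-y|$. Then, with probability at least $1-\delta$,
\begin{equation}
\epsilon_i(h)\le F^*+\frac{4L^2}{\delta\mu\hat D_G}+d_1(\PG,\PI)+\bar\lambda .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:agnostic}. The argument is the classical one of \cite{bousquet,ssss,bendavid}, arranged so that the samples need not be identically distributed.
\end{proof}

\section{Convergence Analysis}\label{sec:convergence}

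We now turn to \cite[Theorem~2]{sun}. There are $N$ clients, whose empirical losses $J_i$ on $\mathbb R^M$ are bounded below, and all start from a model $\bw^0$. As in the proof in \cite{sun}, an epoch consists of one local step. The partition for epoch $t$ is chosen before its mini-batches are drawn. Let $\mathcal C_i^t$ be the group containing $i$, and let $a_j^t$ be the share of client $j$ in the samples of its group. Algorithm~1 of \cite{sun} averages the models of a group and then takes a step:
\begin{equation}
\bv_i^t=\sum_{j\in\mathcal C_i^t}a_j^t\bw_j^t,\qquad
\bw_i^{t+1}=\bv_i^t-\eta^t\sum_{j\in\mathcal C_i^t}a_j^t\bg_j^t ,
\label{eq:update}
\end{equation}
where $\bg_j^t$ is a stochastic gradient of $J_j$ at $\bv_j^t=\bv_i^t$.

HCCT uses singleton groups at $t=0$. In each later epoch it starts from singletons and repeatedly performs the merge that raises the total utility most, as long as the gain is positive. Up to a constant, the utility of a client in group $G$ is $-\alpha/\hat D_G$ plus the cosine between its gradient and the group's weighted average gradient. Here $\alpha>0$ is a parameter.

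\begin{assumption}\label{as:conv}
(Assumptions 1--3 of \cite{sun}) Each $\nabla J_i$ is $L$-Lipschitz. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. Moreover, $\|\nabla J_i(\bw)-\nabla J_j(\bw)\|\le\kappa_{i,j}$ for all $\bw$.
\end{assumption}

Sums over $t$ run from $0$ to $T-1$. Put $\xi_T=\sum_t\eta^t$ and
\begin{equation*}
\Delta=\sum_i\big(\E J_i(\bw^0)-\inf J_i\big),\quad
\Gamma^t=\E\sum_i\sum_{j\in\mathcal C_i^t}a_j^t\kappa_{i,j}^2 .
\end{equation*}
After multiplication by $\xi_T$, \cite[Theorem~2]{sun} asserts for $\eta^t<1/L$ that
\begin{align}
&\sum_t\eta^t\sum_i\E\|\nabla J_i(\bw_i^t)\|^2\nonumber\\
&\quad\le 2\Delta+2\sum_t\eta^t\Gamma^t+LN\sigma^2\sum_t(\eta^t)^2\nonumber\\
&\qquad+L^2\sum_t\eta^t\sum_{s<t}(\eta^s)^2\big(2\Gamma^s+4\xi_TN\sigma^2\big).
\label{eq:claimed}
\end{align}
Its proof takes $\bw_i^{t+1}-\bw_i^t$ to be the gradient step alone. This agrees with \eqref{eq:update} exactly when $\bv_i^t=\bw_i^t$. In general, averaging changes the losses by a total of
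\begin{equation}
R_T=\sum_t\sum_i\E\big[J_i(\bv_i^t)-J_i(\bw_i^t)\big].
\end{equation}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{as:conv}, if $0<\eta^t\le1/L$, then for any rule of choosing the partitions,
\begin{align}
&\sum_t\eta^t\sum_i\E\|\nabla J_i(\bv_i^t)\|^2\nonumber\\
&\quad\le 2\Delta+2R_T+\sum_t\eta^t\Gamma^t+LN\sigma^2\sum_t(\eta^t)^2 .
\label{eq:conv}
\end{align}
\end{theorem}
\begin{proof}
All members of a group evaluate their gradients at one point. Each therefore takes a biased gradient step for its own loss, and no estimate of the distance between models is needed. Appendix~\ref{app:conv} gives the calculation.
\end{proof}

\begin{corollary}
If $\bv_i^t=\bw_i^t$ for all $i$ and $t$, as happens when the partition is fixed or is only refined, then \eqref{eq:claimed} holds even with its last line deleted.
\end{corollary}
\begin{proof}
In this case $R_T=0$ in \eqref{eq:conv}.
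\end{proof}

\begin{proposition}\label{prop:counter}
There is an instance with four clients that satisfies Assumption~\ref{as:conv} and $\eta^t<1/L$, on which HCCT violates \eqref{eq:claimed}. The violation persists if $\bv_i^t$ replaces $\bw_i^t$ on the left.
\end{proposition}
\begin{proof}
Two pairs of nearly identical clients descend opposite sides of a hill. HCCT merges them near the bottom, averaging returns them to the top, and the cycle repeats. Appendix~\ref{app:counter} gives the construction.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
We proved the client generalization bound of \cite{sun} by observing that, under its hypotheses, training recovers the group's labeling function exactly. This removes both the stability argument and the error decomposition, and it strengthens the conclusion. We also showed that the convergence bound for HCCT needs a term for the cost of averaging models. We have not bounded this term for non-convex losses, and finding a partition rule that keeps it small is a natural next step.

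\appendices

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}
We may assume $F^*<\infty$. A strongly convex Lipschitz function has a bounded domain, so $\mathcal W$ is compact and the minimizers below exist. Write $\ell_m=\ell(\cdot;z_m)$ and $F_m(\bw)=\E\,\ell_m(\bw)$, so that $F=\frac1n\sum_mF_m$.

Let $\bw_m$ minimize $S-\ell_m$ (take any fixed point if $n=1$), and put $r=\|\bw_m-\hat\bw\|$. Strong convexity of $S$, the choice of $\bw_m$, and Lipschitz continuity give
\begin{equation*}
\frac{n\mu}{2}r^2\le S(\bw_m)-S(\hat\bw)\le\ell_m(\bw_m)-\ell_m(\hat\bw)\le Lr .
\end{equation*}
Thus $r\le2L/(n\mu)$. The function $F_m-\ell_m$ is $2L$-Lipschitz. Its value at $\bw_m$ has mean zero, because $\bw_m$ is independent of $z_m$. Hence $\E(F_m-\ell_m)(\hat\bw)\le4L^2/(n\mu)$.

Averaging over $m$ and using $\E S(\hat\bw)\le nF^*$, we obtain $\E[F(\hat\bw)-F^*]\le4L^2/(n\mu)$. By Markov's inequality, with probability at least $1-\delta$,
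\begin{equation}
\E_{\PG}|h-f_G|\le F(\hat\bw)\le F^*+\frac{4L^2}{\delta\mu n}.
\label{eq:group}
\end{equation}
Finally, we apply \eqref{eq:d1} either after or before the inequality $|h-f_i|\le|h-f_G|+|g|$. The two orders give
\begin{align*}
\epsilon_i(h)&\le\E_{\PG}|h-f_G|+d_1+\E_{\PI}|g|,\\
\epsilon_i(h)&\le\E_{\PG}|h-f_G|+d_1+\E_{\PG}|g|.
\end{align*}
Take the smaller bound and insert \eqref{eq:group}. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Fix $i$ and $t$, and let $\E_t$ condition on the past and the current partition. Put $\bp=\nabla J_i(\bv_i^t)$ and $\bq=\sum_{j\in\mathcal C_i^t}a_j^t\nabla J_j(\bv_i^t)$. The averaged stochastic gradient in \eqref{eq:update} has mean $\bq$. By Jensen's inequality, its variance is at most $\sigma^2$, and $\|\bp-\bq\|^2\le\sum_{j\in\mathcal C_i^t}a_j^t\kappa_{i,j}^2$. Smoothness and $L\eta^t\le1$ give
\begin{align*}
&2\,\E_t\big[J_i(\bw_i^{t+1})-J_i(\bv_i^t)\big]\\
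&\quad\le-2\eta^t\langle\bp,\bq\rangle+L(\eta^t)^2\big(\|\bq\|^2+\sigma^2\big)\\
&\quad\le-\eta^t\|\bp\|^2+\eta^t\|\bp-\bq\|^2+L(\eta^t)^2\sigma^2 .
\end{align*}
Take expectations and sum over $i$ and $t$. Telescoping gives $\sum_{t,i}\E[J_i(\bv_i^t)-J_i(\bw_i^{t+1})]\le\Delta+R_T$, and \eqref{eq:conv} follows. \qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\textbf{The instance.}
Take four clients with one sample each, $\alpha=1$, and $\eta^t=1/2$. Models are $\bw=(u,b)\in\mathbb R^2$, and $\bw^0=(0,0)$. Let $0<\theta<1/2$ and $\gamma=\sin\theta$. For a horizon $T$ chosen below, define $\psi$ by
\begin{equation*}
\psi'(b)=\max\{-\gamma,\ b-\gamma(T+1)\},\qquad\min\psi=0,
\end{equation*}
so that $\psi(0)=\gamma^2(T+\tfrac12)$. Set
\begin{align*}
J_1=J_2&=1+\cos(u+\theta)+\psi(b),\\
J_3=J_4&=1+\cos(u-\theta)+\psi(b).
\end{align*}
Each loss has minimum $0$, and the gradients are exact. Assumption~\ref{as:conv} holds with $L=1$, $\kappa_{i,j}=2\theta$, and $\sigma=\theta$. At every epoch $t\le T$, all clients have $b=\gamma t/2$, where $\psi'(b)=-\gamma$.

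\textbf{The partition.}
Suppose that clients $1,2$ have $u=\omega-\theta$ and clients $3,4$ have $u=\theta-\omega$, where $\theta\le\omega<\pi$. Initially this holds with $\omega=\theta$. The two pairs then have gradients $(-\sin\omega,-\gamma)$ and $(\sin\omega,-\gamma)$, which are not parallel.

The terms $-\alpha/\hat D_G$ sum to $-1$ over any group. A merge therefore gains $1$ minus the decrease in the sum of cosines. Hence HCCT first forms $\{1,2\}$ and $\{3,4\}$. Merging these pairs gains
\begin{equation*}
\frac{4\gamma}{\sqrt{\gamma^2+\sin^2\omega}}-3,
\end{equation*}
which is positive exactly when $\sin\omega<\sqrt7\,\gamma/3$. This requires $\omega>\pi-\theta$.

\textbf{The cycle.}
While the pairs are separate, and also in the singleton epoch $t=0$, the update preserves the symmetric form above and maps $\omega$ to $\omega+\frac12\sin\omega$. As long as $\omega\le\pi/2$, this multiplies $\omega$ by at least $5/4$. Afterwards, it multiplies $\pi-\omega$ by a factor in $[1/2,3/4]$. The merging condition is therefore met within $\mathcal O(\log(1/\theta))$ epochs. The merge occurs at once if the server uses gradients at the current models, and one epoch later if it uses those uploaded in the preceding epoch.

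In the merged epoch, averaging sets $u=0$, that is, $\omega=\theta$. The $u$-components of the new gradients cancel, so $\omega$ remains $\theta$. Under either convention, the pairs separate in the next epoch. Thus $\omega$ is periodic, with a period $P=\mathcal O(\log(1/\theta))$ that does not depend on $T$. Choose $T=12P$.

\textbf{Comparing the two sides.}
The steps of $\omega$ before a merge are at most $1/2$. Each period therefore contains an epoch that starts with $\omega\in[\pi/3,2\pi/3]$. In that epoch the pairs are separate, so $\bv_i^t=\bw_i^t$, and its contribution to the left side of \eqref{eq:claimed} is at least $\frac12\cdot4\cdot\frac34=\frac32$. The left side is thus at least $18$.

On the RHS, $2\Delta\le16+8\psi(0)$, $\Gamma^t=16\theta^2$, $\sigma^2=\theta^2$, and $\xi_T=T/2$. Hence the RHS is at most
\begin{equation*}
16+\mathcal O(\theta^2T^3)=16+\mathcal O\big(\theta^2\log^3(1/\theta)\big),
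\end{equation*}
which is below $18$ for all sufficiently small $\theta$. \qed

\end{document}
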